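# Evaluations versus Periods in Real-Time Search for Extrema of a Bimodal Function

Claude

*Autonomous unpublished manuscript*

Let $h$ be a bimodal function of time with known period $P$, whose exact values can be read only at increasing arguments. We show that deterministic search for its maximizer to accuracy $t$ within $L$ periods takes $(F_{L+2}\,L!\,P/t)^{1/L}+O(L)$ evaluations in the worst case. Here $F_k$ is the $k$th Fibonacci number and the implied constant is absolute. Locating both extrema multiplies the main term by $1/\sigma$, where $\sigma^L=(1-\sigma)^{L-1}$. Fibonacci search with $n$ evaluations may last $n-O(1)$ periods. One additional evaluation reduces this to $\frac{5+\sqrt5}{10}n+O(\sqrt n)$ periods, and $o(n)$ additional evaluations cannot improve the coefficient.

## INTRODUCTION

Kiefer (1953) proved that Fibonacci search is minimax for unimodal functions. Witzgall (1972) treated an arbitrary first evaluation, and Avriel and Wilde (1966) and Beamer and Wilde (1970) treated blocks of simultaneous evaluations. Veroy (1986) extended the theory to periodic bimodal functions. With the usual limiting convention, his algorithm locates one extremum with the optimal number $n_0$ of evaluations, where

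$$F_{n_0-1}<P/t\le F_{n_0},\qquad F_0=0,\quad F_1=1,\quad F_k=F_{k-1}+F_{k-2}. \tag{1}$$

He also stated, without proof, that both extrema take $2n_0-3$ or $2n_0-4$ evaluations.

If the argument of a periodic function is time, every phase remains accessible, but a step to the left costs a wait until the next period. This paper asks how far the duration of Veroy's search can be reduced, and at what price in evaluations.

The closest result known to us concerns monotone search. With $n$ tests and $L$ left-to-right scans one can distinguish $\sum_{j\le L}\binom nj$ positions of a threshold. This is the egg-dropping problem; see Bentley and Brown (1982) for trade-offs of this kind and Efraimidis (2010) for further references. In a search for an extremum, the intervals belonging to the two outcomes of a test overlap, so that counting argument does not give the answer. We have found no earlier treatment of this trade-off for unimodal or bimodal search.

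**DEFINITION 1.** A function $h:\mathbb R\to\mathbb R$ of period $P$ is *bimodal* if there are $r<s<r+P$ such that $h$ is strictly increasing on $[r,s]$ and strictly decreasing on $[s,r+P]$. Continuity is not assumed.

**DEFINITION 2.** A *real-time strategy with $L$ periods* is a deterministic rule that knows $P$ and reads exact values of $h$ at times $0\le x_1<x_2<\dots\le LP$. Each time may depend on all earlier values, and no minimal spacing is imposed. Put $R=P/t>1$. Let $N(R,L)$ be the least worst-case number of evaluations with which such a strategy finds, for every bimodal $h$, a closed arc of length at most $t$ containing $s$ modulo $P$. Let $N_2(R,L)$ be the corresponding number when one such arc is required for $s$ and another for $r$.

Throughout, $n$ and $L$ are integers, and

$$\varphi=\frac{1+\sqrt5}{2},\qquad \alpha=\frac{5+\sqrt5}{10}=0.7236\ldots,\qquad \Lambda=(F_{L+2}\,L!\,R)^{1/L}.$$

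We prove three results, the first two in the Main Theorem and the third in Theorem 6.

1. For all $R>1$ and $L\ge1$, $N(R,L)=\Lambda+O(L)$.
2. With $n_0+1$ evaluations, the least possible number of periods is $\alpha n_0+O(\sqrt{n_0})$. With $n_0+o(n_0)$ evaluations, at least $(\alpha-o(1))n_0$ periods are still needed.
3. For all $R>1$ and $L\ge1$, $N_2(R,L)=\Lambda/\sigma_L+O(L)$. Here $\sigma_1=1$, and for $L\ge2$, $\sigma_L$ is the root of $\sigma^L=(1-\sigma)^{L-1}$ in $(1/2,1)$.

We take detecting states and their treatment by dynamic programming from Veroy (1986). The proofs are self-contained.

## Detecting States and Passes

**DEFINITION 3.** A *detecting state* is a triple $a<m<b\le a+P$ with known values $h(m)\ge\max(h(a),h(b))$. Its *left part* is $(a,m)$, its *right part* is $(m,b)$, and its *pair* is $(m-a,b-m)$. A *pass* over $[a,b]$ is a time interval $[a+jP,b+jP]$ with $j$ an integer.

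The interval $(a,b)$ of a detecting state contains a maximizer. Otherwise $[a,b]$ would lie between two consecutive maximizers, and then $h(m)<\max(h(a),h(b))$.

Let the pair be $(u,v)$. Call a new value *high* if it exceeds $h(m)$, and *low* otherwise. An evaluation that divides one part into lengths $x,y$, in this order, has the following effects.

| Part divided | Value | New pair | Current time in the new state |
|---|---|---|---|
| left, $u=x+y$ | high | $(x,y)$ | middle point |
| left, $u=x+y$ | low | $(y,v)$ | left end |
| right, $v=x+y$ | high | $(x,y)$ | middle point |
| right, $v=x+y$ | low | $(u,x)$ | right end; the pass is over |

*Comment 1.* In a state proportional to $(F_{k+1},F_k)$, Fibonacci search evaluates in the left part. A high value gives $(F_k,F_{k-1})$, and the next point is again on the left, so it must wait for another pass. A run of high values therefore makes the search last $n_0-O(1)$ periods.

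## Recursive Description of Solvable States

**DEFINITION 4.** Let $T=\{(u,v):u,v\ge0,\ u+v\le1\}$. If $n=0$ or $L=0$, put $X(n,L)=Y(n,L)=A(n,L)=B(n,L)=T$. For $n,L\ge1$ put

$$
\begin{aligned}
X(n,L)&=\{(x+y,v):(x,y)\in B(n-1,L),\ (y,v)\in A(n-1,L)\},\\
Y(n,L)&=\{(u,x+y):(u,x)\in A(n-1,L-1),\ (x,y)\in B(n-1,L)\},\\
A(n,L)&=X(n,L)\cup Y(n,L),\\
B(n,L)&=Y(n,L)\cup X(n,L-1).
\end{aligned} \tag{2}
$$

Finally, let $V(n,L)=\sup\{v:(u,v)\in A(n,L)\}$.

The sets $X$ and $Y$ correspond to a next evaluation in the left and the right part. The sets $A$ and $B$ correspond to a current time at the left end and at the middle point.

By induction on $n$, all four sets contain $T$, grow with $n$ and $L$, and are closed under decreasing a coordinate within $[0,\infty)$. In particular,

$$A(n,L-1)\subset B(n,L)\subset A(n,L). \tag{3}$$

**LEMMA 1.** *Let $\eta>0$, and let a detecting state have parts of lengths at most $u+\eta$ and $v+\eta$. Suppose that $L$ passes remain, and that either*

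- *$(u,v)\in A(n,L)$ and the first of them has not gone beyond $a$, or*
- *$(u,v)\in B(n,L)$ and the first of them has not gone beyond $m$.*

*Then at most $n$ evaluations during these passes yield a detecting state of length at most $1+2\eta$. If $v=0$, no evaluation in the original right part is needed.*

We call $(u,v)$ the *nominal pair* of the state.

*Proof.* Use induction on $n+L$. If $(u,v)\in T$, stop. If the second hypothesis holds and $(u,v)\in X(n,L-1)$, wait for the next pass.

Otherwise (2) supplies a decomposition $x+y$ of a part that still lies ahead. Divide that part into positive lengths at most $x+\eta$ and $y+\eta$, and evaluate at the dividing point. By the table, the induction hypothesis applies after either answer.

There is one exception. If $v=0$ and the decomposition concerns the right part, then $x=y=0$ and $(u,0)\in A(n-1,L-1)$. We then wait for the next pass without evaluating. Thus a right part of nominal length zero keeps that nominal length, and is never sampled, until it is discarded. ∎

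For lower bounds we take $t=1$. A function on $[a,b]$ is *unimodal* if it increases strictly up to an interior point and decreases strictly afterwards.

**LEMMA 2.** *Let at most $L$ passes over $[a,b]\subset[0,P]$ remain. Assume one of the following.*

*(i) Within $[a,b]$, values have been fixed only at $a<m<b$, the value at $m$ is strictly the largest, and $(m-a,b-m)\notin A(k,L)$.*

*(ii) Within $[a,b]$, values have been fixed only at $a$ and $b$, and $b-a>V(k,L)$.*

*Then evaluations can be answered consistently with a unimodal function on $[a,b]$ so that, as long as at most $k$ of them have fallen in $(a,b)$ modulo $P$, the possible maximizers fill an interval longer than $1$.*

*Proof.* Case (ii) reduces to (i) by disclosing a large value at a point $m$ with $b-m>V(k,L)$.

In case (i), keep the answers strictly increasing up to the current middle point and strictly decreasing after it. Answer an evaluation outside the two current parts by linear interpolation. Inside a part, both outcomes are available: a value above $h(m)$, or a value strictly between those at the ends of the part.

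Let $k'$ evaluations and $L'$ unfinished passes over the current interval remain. We maintain one of two conditions:

- the pair is outside $A(k',L')$; or
- the pair is outside $B(k',L')$, and the current pass has reached the middle point.

By monotonicity and (3), this property survives the end of a pass and any evaluation outside the parts. An evaluation in the left part is possible only under the first condition, and then the pair is outside $X(k',L')$. At an evaluation in the right part, the pair is outside $Y(k',L')$ under either condition. In both cases (2) and the table provide an answer that maintains the property.

Hence the pair stays outside $T$. Every point of the current open interval is the maximizer of a piecewise linear unimodal function that fits all the answers. ∎

Apply (ii) to $[0,P]$ with $h(0)=h(P)=0$. This gives

$$N(R,L)\le n\quad\Longrightarrow\quad R\le V(n,L). \tag{4}$$

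*Comment 2.* Define the *cost* of an interval as in (i) or (ii) to be the least $k$ for which its pair lies in $A(k,L)$, or for which $b-a\le V(k,L)$, respectively. A successful strategy can be forced to spend at least that many evaluations inside the interval.

Suppose Lemma 2 is applied to $h$ on one interval and to $-h$ on another, with disjoint interiors, and that the two pieces always extend to a bimodal function. The two answering rules are then independent, so a joint search must spend at least the sum of the costs. The two halves of $[0,P]$ give

$$N_2(R,L)\le 2n\quad\Longrightarrow\quad R\le 2V(n,L). \tag{5}$$

## Size of Solvable States

Put $\theta_L=F_{L+1}/F_{L+2}$ and

$$\|(u,v)\|_L=\max(u,\ \theta_Lu+v).$$

When $L\ge1$ is fixed, we write $\theta=\theta_L$ and $\theta'=\theta_{L-1}$. Both lie in $[1/2,1]$, and

$$\theta(1+\theta')=1,\qquad 1-\theta=\theta\theta'. \tag{6}$$

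The next two theorems place $A(n,L)$ between two balls of this norm in the nonnegative quadrant. Their radii are

$$U_L(n)=\frac1{F_{L+2}}\binom{n+2L+1}{L}\quad(n\ge-1),\qquad 
D_L(n)=\frac1{F_{L+2}}\binom{n-2L}{L}\quad(n\ge3L),$$

with $D_L(n)=0$ for $n<3L$.

**THEOREM 1.** *For $n,L\ge0$, every $(u,v)\in A(n,L)$ satisfies $\|(u,v)\|_L\le U_L(n)$. In particular, $V(n,L)\le U_L(n)$.*

*Proof.* The function $U_L$ is nondecreasing, and $U_L(-1)\ge2^L/F_{L+2}\ge1$. For $L\ge1$ and $n\ge0$,

$$U_L(n)-U_L(n-1)=\theta U_{L-1}(n+1),\qquad 
U_L(n-1)=\frac{n+2L}{L}\,\theta\,U_{L-1}(n)\ge U_{L-1}(n). \tag{7}$$

The case $L=0$ is immediate. We use induction on $L$, and within it induction on $n$. Along with the theorem we prove that every $(u,v)\in B(n,L)$ satisfies

$$u\le U_{L-1}(n),\qquad (1-\theta)u+v\le U_L(n-1). \tag{8}$$

For $n=0$ all pairs lie in $T$ and both assertions hold. Let $n\ge1$.

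If $(u,v)\in X(n,L-1)$, then (8) follows from the theorem for $L-1$, the inequality $1-\theta\le\theta'$, and (7). If $(u,x+y)\in Y(n,L)$ is decomposed as in (2), then $u\le U_{L-1}(n-1)$, and by (6)

$$
\begin{aligned}
(1-\theta)u+x+y&=\theta(\theta'u+x)+\big((1-\theta)x+y\big)\\
&\le\theta U_{L-1}(n-1)+U_L(n-2)\le U_L(n-1).
\end{aligned}
$$

This proves (8). Adding $\theta$ times its first inequality to its second gives

$$u+v\le U_L(n)\quad\text{on }B(n,L). \tag{9}$$

Inequality (9), which also holds for $n=0$, proves the theorem on $Y(n,L)$.

Finally, let $(x+y,v)\in X(n,L)$. By (9), $x+y\le U_L(n-1)$. By (8) and the induction hypothesis,

$$\theta(x+y)+v=\theta x+(\theta y+v)\le\theta U_{L-1}(n-1)+U_L(n-1)\le U_L(n).\qquad∎$$

**THEOREM 2.** *For $n,L\ge0$, every nonnegative pair with $\|(u,v)\|_L\le D_L(n)$ lies in $A(n,L)$. For $L\ge1$, moreover,*

$$\big(D_{L-1}(n-1),\,D_L(n)\big)\in B(n,L). \tag{10}$$

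*Proof.* The case $L=0$ is immediate. Assume the theorem for $L-1$, and write $d=D_{L-1}$. For every integer $n$,

$$D_L(n)-D_L(n-1)=\theta\,d(n-3).$$

We first show by induction on $n$ that

$$\big(\theta d(n-1),\,D_L(n+1)\big)\in B(n,L). \tag{11}$$

For $n=0$ the pair is $(0,0)$. For $n\ge1$, divide the right part into $x=\theta d(n-2)$ and $y=D_L(n)$. Then $(x,y)\in B(n-1,L)$ by induction. By (6), $\|(\theta d(n-1),x)\|_{L-1}\le d(n-1)$, so this pair lies in $A(n-1,L-1)$. Now (2) gives (11).

Relation (10) is trivial for $n=0$. For $n\ge1$, divide the right part into $x=0$ and $y=D_L(n)$. We have $(d(n-1),0)\in A(n-1,L-1)$, and $(0,D_L(n))\in B(n-1,L)$ by (11). This proves (10).

Now let $\|(u,v)\|_L\le D_L(n)$, and use induction on $n$ once more. If $u\le d(n-2)$, then (10) and (3) apply. Otherwise $n\ge3L$, and we divide the left part into $x=d(n-2)$ and $y=u-x$. Then

$$\|(y,v)\|_L\le D_L(n)-\theta d(n-2)\le D_L(n-1).$$

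Thus $(y,v)\in A(n-1,L)$. Also $y\le D_L(n-1)$, so $(x,y)\in B(n-1,L)$ by (10). Hence $(u,v)\in X(n,L)$. ∎

## States of Nearly Fibonacci Size

Theorems 1 and 2 are precise when $L$ is small compared with $n$. We now determine how large $L$ must be for states of size about $\varphi^n$ to be solvable.

Let $K(n,L)$ count the sequences of at most $L$ terms from $\{1,2\}$ whose sum is $n$. Thus $K(0,L)=1$, $K(n,L)=0$ for $n<0$, and $K(n,L)=F_{n+1}$ for $L\ge n\ge0$. For $n,L\ge1$,

$$K(n,L)=K(n-1,L-1)+K(n-2,L-1).$$

**THEOREM 3.** *For $n\ge0$,*

$$
\begin{aligned}
\big(K(n,L),K(n-1,L)\big)&\in A(n,L)\qquad(L\ge0),\\
\big(K(n-1,L-1),K(n,L)\big)&\in B(n,L)\qquad(L\ge1).
\end{aligned}
$$

*If $n\ge2$ and $L\ge\alpha n+\sqrt n$, then $K(n,L)>F_n$.*

*Proof.* If $n=0$ or $L=0$, the pairs in question lie in $T$. Otherwise put $e=K(n-1,L-1)$ and $f=K(n-2,L-1)$. By induction,

$$(e,f)\in A(n-1,L-1),\qquad (f,K(n-1,L))\in B(n-1,L).$$

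With (3), these give $(e+f,K(n-1,L))\in X(n,L)$. Since $e\le K(n-1,L)$, they also give $(e,f+e)\in Y(n,L)$.

For the last assertion we use the standard exponential-moment estimate. Let $\varepsilon\ge0$, $\lambda=\varphi\exp\varepsilon$, and $\mu=\lambda^2/(\lambda+1)\ge1$. Give a sequence with $j$ terms the weight $\mu^j$. The total weight $Z_n$ of the sequences with sum $n$ satisfies $Z_n=\mu(Z_{n-1}+Z_{n-2})$, with $Z_0=1$ and $Z_{-1}=0$. Hence $Z_n\le\lambda^n$, and

$$F_{n+1}-K(n,L)\le\lambda^n\mu^{-L}.$$

As a function of $\varepsilon$, $\ln\mu$ vanishes at $0$ and has derivative $2-\lambda/(\lambda+1)\ge1$. This derivative equals $1/\alpha$ at $0$, and the second derivative is at least $-1/4$. Therefore

$$L\ln\mu\ge\alpha n(\varepsilon/\alpha-\varepsilon^2/8)+\varepsilon\sqrt n .$$

Take $\varepsilon=4/(\alpha\sqrt n)$. Since $F_{n+1}\ge\varphi^{n-1}$,

$$F_{n+1}-K(n,L)\le\varphi^n\exp(-2/\alpha)<F_{n+1}/3.$$

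The assertion follows because $F_n\le\frac23F_{n+1}$ for $n\ge2$. ∎

The coefficient $\alpha$ cannot be lowered by any other placement of the points.

**THEOREM 4.** *There is an absolute constant $c>0$ such that, for $n\ge1$ and $0\le L\le\alpha n$,*

$$V(n,L)\le2\varphi^n\exp\big(-c(\alpha n-L)^2/n\big).$$

*Proof.* We enclose $X(n,L)$ and $Y(n,L)$ in boxes with one slightly tilted side. The tilt makes a departure from the Fibonacci pattern cost more than it can gain.

*Choice of parameters.* Let $\tau=1/\varphi$. For small $\varepsilon\ge0$ put

$$\rho=\tau(1+\varepsilon),\qquad\kappa=20\varepsilon,\qquad\gamma=1-10\varepsilon,$$

and define $\omega$ and $\beta$ by

$$\beta=\omega+\kappa\rho\gamma,\qquad \omega+(1-\kappa)\rho\beta+\kappa^2\rho\gamma=1. \tag{12}$$

Solving, and using $1+\tau=1/\tau$, we obtain

$$\omega=\frac{1-\kappa(1-\kappa)\rho^2\gamma-\kappa^2\rho\gamma}{1+(1-\kappa)\rho}=\tau(1-\tau^2\varepsilon)+O(\varepsilon^2),$$

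and $\beta=\tau+(20\tau-\tau^3)\varepsilon+O(\varepsilon^2)$. Consequently

$$
\begin{aligned}
\rho\big(\beta+(1-\kappa)\gamma\big)-\gamma&=(11-30\tau+20\tau^2-\tau^4)\,\varepsilon+O(\varepsilon^2),\\
\omega\big(1+(1-\kappa)\rho\gamma\big)-\gamma&=(10-30\tau^2)\,\varepsilon+O(\varepsilon^2),\\
\gamma(1+\kappa\rho^2)-1&=(20\tau^2-10)\,\varepsilon+O(\varepsilon^2).
\end{aligned} \tag{13}
$$

The three coefficients are $-0.047\ldots$, $-1.45\ldots$, and $-2.36\ldots$. We can therefore fix $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, the left sides of (13) are nonpositive and

$$\kappa<1,\qquad 0<\omega\le\rho<1,\qquad \tfrac12\le\beta\le1,\qquad\rho\gamma\ge\tfrac12,\qquad\rho\beta\le\omega .$$

*The invariant.* Let $S=S(n,L)=2\rho^{-n}(\rho/\omega)^L$. Then $S\ge2$, $S(n-1,L)=\rho S$, and $S(n-1,L-1)=\omega S$. We claim that, for all $n,L\ge0$,

$$
\begin{aligned}
(u,v)\in X(n,L)&\ \Longrightarrow\ u+\kappa v\le S,\quad v\le\rho\gamma S,\\
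(u,v)\in Y(n,L)&\ \Longrightarrow\ u+\kappa v\le\beta S,\quad v\le\gamma S.
\end{aligned} \tag{14}
$$

These inequalities hold on $T$. Let $n,L\ge1$, and assume (14) for $n-1$.

Consider first a pair $(x,y)\in B(n-1,L)$. If it lies in $Y(n-1,L)$, then $x+\kappa y\le\rho\beta S$ and $y\le\rho\gamma S$. If it lies in $X(n-1,L-1)$, then $x+\kappa y\le\omega S$ and $y\le\omega\rho\gamma S$. Write $x+y=(x+\kappa y)+(1-\kappa)y$ and use the first two lines of (13). In both cases,

$$x+\kappa y\le\omega S,\qquad y\le\rho\gamma S,\qquad x+y\le\gamma S. \tag{15}$$

Let $(u,x+y)\in Y(n,L)$. Since $(u,x)\in A(n-1,L-1)$ and $\beta\le1$, we have $u+\kappa x\le\omega S$. By (15) and (12),

$$u+\kappa(x+y)\le(\omega+\kappa\rho\gamma)S=\beta S,\qquad x+y\le\gamma S.$$

Let $(x+y,v)\in X(n,L)$. If $(y,v)\in X(n-1,L)$, then $v\le\rho^2\gamma S$. By (15) and the last line of (13),

$$x+y+\kappa v\le\gamma(1+\kappa\rho^2)S\le S.$$

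If instead $(y,v)\in Y(n-1,L)$, then $v\le\rho\gamma S$, and by (15) and (12),

$$
\begin{aligned}
x+y+\kappa v&=(x+\kappa y)+(1-\kappa)(y+\kappa v)+\kappa^2v\\
&\le\big(\omega+(1-\kappa)\rho\beta+\kappa^2\rho\gamma\big)S=S.
\end{aligned}
$$

This proves (14), and hence $V(n,L)\le S$.

*Choice of $\varepsilon$.* Since $1+\tau^2=1/\alpha$, we have $\ln(\rho/\omega)=\varepsilon/\alpha+O(\varepsilon^2)$. Put $\delta=\alpha n-L\in[0,n]$. For an absolute constant $C_1>0$,

$$\ln(S/2)\le n\ln\varphi-\varepsilon\delta/\alpha+C_1\varepsilon^2n .$$

Take $\varepsilon=c_1\delta/n$ with $c_1=\min(\varepsilon_0,1/(2C_1))$. The theorem follows with $c=c_1/2$. ∎

## Real-Time Search Algorithm

**Given:** $P$, $t$, $n\ge2$, and $L\ge1$, with $P/t<\max\big(D_L(n-2),K(n-1,L)\big)$.

**Goal:** Locate the maximizer to accuracy $t$ with at most $n$ evaluations and $L$ periods.

*Step 1.* If $P/t<D_L(n-2)$, put $e=D_L(n-2)$ and $f=0$. Otherwise put $e=K(n-2,L-1)$ and $f=K(n-3,L-1)$.

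*Step 2.* Choose the unit of length so that $P=e+f$. Then $t>1$. Put $\eta=(t-1)/2$.

*Step 3.* Evaluate $h$ at $0$ and at a point $x\in(0,P)$ with $|x-f|\le\eta$.

*Step 4.* If $h(x)\ge h(0)$, take the state $(0,x,P)$ with nominal pair $(f,e)$. Otherwise take the state $(x,P,P+x)$ with nominal pair $(e,f)$.

*Step 5.* Proceed as in Lemma 1, using the divisions from the proof of Theorem 2 or Theorem 3, according to the choice in Step 1. Return the last interval.

**THEOREM 5.** *If $n\ge2$, $L\ge1$, and $1<R<\max\big(D_L(n-2),K(n-1,L)\big)$, then $N(R,L)\le n$.*

*Proof.* In the first case of Step 4, Theorem 2 or Theorem 3 gives $(f,e)\in B(n-2,L)$, and the $L$ passes end at time $LP$.

Consider the second case. With the first choice in Step 1, $(e,0)\in A(n-2,L)$. The right part is never sampled, so all evaluations precede $LP$. With the second choice, $(e,f)\in A(n-2,L-1)$, and the $L-1$ passes end by time $x+(L-1)P<LP$.

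In every case the final length is at most $1+2\eta=t$. ∎

## Evaluations, Accuracy, and Time

For real $z\ge0$ put $G_L(z)=z^L/(F_{L+2}L!)$, with $G_0\equiv1$. Then $G_L(\Lambda)=R$. Bounding the factors of the binomial coefficients gives

$$U_L(k)\le G_L(k+2L+1),\qquad D_L(k)\ge G_L(k-3L+1)\quad(k\ge3L). \tag{16}$$

The first of these inequalities holds for every $k\ge0$.

**MAIN THEOREM.** *Let $R>1$ and $L\ge1$, and define $n_0$ by (1). The following hold for deterministic real-time search.*

*1. (Evaluations.)*

$$\Lambda-2L-1\le N(R,L)\le\Lambda+3L+2 .$$

*2. (Accuracy.) For fixed $L$ and $n\to\infty$, the infimum of the lengths $t$ attainable with $n$ evaluations is*

$$\big(1+O(1/n)\big)\,F_{L+2}\,L!\,P/n^L .$$

*3. (Time.) If $L\ge\alpha n_0+\sqrt{n_0}$, then $N(R,L)\le n_0+1$ and $N_2(R,L)\le2n_0+2$. Conversely, let $k\ge0$ be an integer. If $N(R,L)\le n_0+k$ or $N_2(R,L)\le2(n_0+k)$, then*

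$$L\ge\alpha n_0-C\sqrt{(k+1)n_0},$$

*where $C$ is an absolute constant.*

*Proof.* The lower bound in part 1 follows from (4), Theorem 1, and (16). For $n=\lfloor\Lambda\rfloor+3L+2$, (16) gives $D_L(n-2)\ge G_L(\lfloor\Lambda\rfloor+1)>R$, and Theorem 5 gives the upper bound. Part 2 follows by solving part 1 for $R$.

If $L\ge\alpha n_0+\sqrt{n_0}$, then $R\le F_{n_0}<K(n_0,L)$ by Theorem 3. Thus $N(R,L)\le n_0+1$ by Theorem 5. Searches for $h$ and $-h$ can run during the same periods, with their evaluations merged in order of time. Hence $N_2\le2N$.

For the converse we may assume $k\le n_0$, since otherwise it is trivial for $C\ge1$. Put $n=n_0+k$. We may also assume $L\le\alpha n$. By (4) or (5), and Theorem 4,

$$\varphi^{n_0-3}\le F_{n_0-1}<R\le4\varphi^n\exp\big(-c(\alpha n-L)^2/n\big).$$

Therefore $c(\alpha n-L)^2\le2n_0\big((k+3)\ln\varphi+\ln4\big)$, which proves the claim. ∎

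*Comment 3.* Part 1 determines $N$ asymptotically whenever $L=o(\log R)$, because then $\Lambda/L\to\infty$. For $L\sim\xi n_0$ with $0<\xi<\alpha$, part 3 shows that $N/n_0$ stays above $1$ by a positive margin. We do not determine the limit of $N/n_0$ in that range.

## Block Search Is Not Optimal in Real Time

The block methods of Avriel and Wilde (1966) and Beamer and Wilde (1970) can be run in real time with one block per period. All points of a period are then fixed before it begins.

A block of $k$ points cuts the current interval into at most $k+2$ gaps, and any interior point may turn out to be the highest. So an interval of length $\ell$ may leave one of length at least $2\ell/(k+3)$. With blocks of sizes $k_1+\dots+k_L=n$, it follows that

$$R\le\prod_{j=1}^L\frac{k_j+3}{2},\qquad\text{and hence}\qquad n\ge2LR^{1/L}-3L.$$

For fixed $L$ and $R\to\infty$, block search therefore needs asymptotically at least $2L/(F_{L+2}L!)^{1/L}$ times the optimal number of evaluations. This factor is about $1.63$ for $L=2$ and $1.93$ for $L=3$. It tends to $2\mathrm e/\varphi\approx3.36$ as $L$ grows.

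## Joint Search for Both Extrema in Real Time

Without a time limit, the second extremum doubles the number of evaluations up to an additive constant. Under a time limit, a long first scan serves both searches. The next theorem shows how much this can save.

**THEOREM 6.** *For all $R>1$ and $L\ge1$,*

$$\Lambda/\sigma_L-6L-20\le N_2(R,L)\le\Lambda/\sigma_L+6L+7 .$$

*Proof.* Write $\sigma=\sigma_L$ and $W(z)=G_L(\sigma z)$. The function $W$ is increasing and convex, and $W(\Lambda/\sigma)=R$. The equation defining $\sigma$ gives

$$W'(z)=\theta\,G_{L-1}\big((1-\sigma)z\big). \tag{17}$$

*Upper bound.* Let $M=\lfloor\Lambda/\sigma\rfloor+1$, and choose the unit of length so that $P=W(M)$. Then $t>1$. Put $p_j=P-W(M-j)$ for $1\le j\le M$. Choose $0<\eta<p_1$ with $1+2\eta\le t$, and put $p_{-1}=0$ and $p_0=\eta$.

Evaluate at $0$ and $\eta$. Replacing $h$ by $-h$ if necessary, assume $h(\eta)\ge h(0)$. Evaluate at $p_1,p_2,\ldots$ until the first $j\ge1$ with $h(p_j)\le h(p_{j-1})$. Such a $j\le M$ exists because $h(p_M)=h(0)$. The value at $p_M$ is already known and is not read again. Put

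$$z=M-j+2,\qquad k=\lceil(1-\sigma)z\rceil+3L,\qquad k'=\lceil\sigma z\rceil+3L .$$

The triple $(p_{j-2},p_{j-1},p_j)$ is a detecting state for $h$. By convexity, $(W'(z),W'(z))$ can serve as its nominal pair. By (6), (17), and (16),

$$\|(W'(z),W'(z))\|_{L-1}=G_{L-1}((1-\sigma)z)\le D_{L-1}(k).$$

By Theorem 2 and Lemma 1, $k$ evaluations in the remaining $L-1$ periods locate the maximizer.

For the minimizer, (16), (17), and $\sigma\ge1/2$ give

$$D_L(k')\ge W(z)\ge P-p_{j-1},\qquad D_{L-1}(k'-1)\ge G_{L-1}(\sigma z)\ge W'(z).$$

If $j<M$ and $h(p_j)\le h(0)$, then $(p_{j-1},p_j,P)$ is a detecting state for $-h$. The time is at its middle point, and its pair lies in $B(k',L)$ by (10).

Otherwise let $p$ be the last point evaluated. Then $(p,P,P+\eta)$ is a detecting state for $-h$, with the time at its left end and nominal pair $(D_L(k'),0)\in A(k',L)$. In both cases Lemma 1 locates the minimizer with $k'$ evaluations by time $LP$.

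Run the two searches concurrently. The total number of evaluations is at most

$$2+j+k+k'\le M+6L+6\le\Lambda/\sigma+6L+7.$$

*Lower bound.* For $L=1$, use $N_2\ge N$ and the Main Theorem. Let $L\ge2$ and $t=1$, and fix a successful strategy with at most $n$ evaluations.

Set $h(0)=0$, and answer $h(x)=x$ throughout $0<x<P$. Now let $p_1<\dots<p_j$ be the points that the strategy evaluates in $(0,P)$, where $0\le j\le n$. Put $p_0=0$ and $p_{j+1}=P$. For $1\le i\le j+1$ put

$$d_i=p_i-p_{i-1},\qquad y_i=n-i+1+6L.$$

The adversary can *turn at $i$*: it keeps the answers before $p_i$ and, if $i\le j$, answers $h(p_i)=-1$. At most $y_i-6L$ evaluations then remain. We use two continuations.

*First continuation.* Let $w$ be the midpoint of $[p_{i-1},p_i]$, and set $h(w)=0$. Hide the maximizer in the left half and the minimizer in the right half. Let $h$ be linear on $[0,p_{i-1}]$ and on $[p_i,P]$. Every resulting function is bimodal.

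Only $L-1$ passes over the halves remain. By Comment 2, one half has cost at most $(y_i-6L)/2$. Theorem 1 and (16) give $d_i\le2G_{L-1}(y_i/2)$. Since $(1-\sigma)^{L-1}=\sigma^L\ge2^{-L}$ and $\theta\ge1/2$, (17) yields

$$d_i\le4G_{L-1}\big((1-\sigma)y_i\big)\le8W'(y_i)\qquad(1\le i\le j+1). \tag{18}$$

*Second continuation.* For $2\le i\le j$, hide the maximizer in the state $(p_{i-2},p_{i-1},p_i)$ and the minimizer in $[p_i,P]$. Keep $h(x)=x$ on $[0,p_{i-2}]$. Again every resulting function is bimodal.

The two intervals have $L-1$ and $L$ remaining passes. Let $k$ and $k'$ be their costs. By Comment 2, Theorem 1, and (16),

$$k+k'+6L\le y_i,\qquad \theta'd_{i-1}+d_i\le G_{L-1}(k+3L),\qquad P-p_i\le G_L(k'+3L). \tag{19}$$

*Combining the constraints.* Put $\Phi_i=(1-\theta)d_i+P-p_i$. We prove by descending induction that

$$\Phi_i\le W(y_i+12)\qquad(1\le i\le j+1). \tag{20}$$

We use repeatedly that $W(y)+qW'(y)\le W(y+q)$ for $q\ge0$. For $i=j+1$, (18) gives $\Phi_i\le4W'(y_i)$, so (20) holds. Assume (20) for some $i\ge2$.

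If $P-p_i\le W(y_i)$, then by (18)

$$\Phi_{i-1}=(1-\theta)d_{i-1}+d_i+P-p_i\le12W'(y_{i-1})+W(y_{i-1})\le W(y_{i-1}+12).$$

If $P-p_i>W(y_i)$, then $i\le j$ and (19) applies. It gives $k'+3L>\sigma y_i$, and hence $k+3L<(1-\sigma)y_i$. By (6), (19), and (17),

$$\Phi_{i-1}-\Phi_i=\theta(\theta'd_{i-1}+d_i)\le W'(y_i).$$

Thus $\Phi_{i-1}\le W(y_i+13)=W(y_{i-1}+12)$. This proves (20).

Finally, by (18) and (20),

$$R=P=\Phi_1+\theta d_1\le W(y_1+20)=W(n+6L+20).$$

Therefore $n\ge\Lambda/\sigma-6L-20$. ∎

*Comment 4.* For fixed $L$, the ratio $N_2(R,L)/N(R,L)$ tends to $1/\sigma_L$ as $R\to\infty$. For $L=1,2,3,4$ this limit is $1$, $\varphi$, $1.754\ldots$, and $1.819\ldots$, and it approaches $2$ as $L$ grows. In particular, within two periods one extremum takes $\sqrt{6P/t}+O(1)$ evaluations, and both take $\varphi\sqrt{6P/t}+O(1)$.
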